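\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\tY}{\tilde{\mathbf{Y}}}
\newcommand{\tV}{\tilde{\mathbf{V}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Cu}{C^{\mathrm{0u}}}

\begin{document}
\title{Distributed Hypothesis Testing Over Noisy Channels and the Zero-Undetected-Error Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed binary hypothesis testing over discrete memoryless channels of positive capacity is studied for finite alphabets, hypotheses with equal marginals, a strictly positive alternative, and vanishing type 1 error probability. In testing against conditional independence, a channel is known to give the same type 2 error exponent (T2-EE) as a noiseless link of the same capacity $C$. We show that a channel has this property for all tests if and only if its zero-undetected-error capacity $\Cu$ equals $C$. Moreover, a single test decides the matter. Take one observer, any test against dependence, however weak, and any bandwidth ratio at which the noiseless link falls short of the centralized T2-EE. Then the noiseless T2-EE is attainable over the channel if and only if $\Cu=C$. We also determine the worst case for any number of observers with orthogonal channels: the infimum, over all tests, of the ratio of the noisy to the noiseless T2-EE is the smallest value of $\Cu/C$ among the channels.
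\end{abstract}

\section{Introduction}

In point-to-point communication, a noisy channel may be replaced by a noiseless link whose rate is the channel capacity. Much of the theory of distributed inference is formulated for such links, although the links of a sensor network are noisy. It is therefore important to know when the replacement is legitimate for hypothesis testing (HT). The difficulty is that the type 2 error probability must decay exponentially, whereas the error probability of a code operating at capacity does not.

In this paper, we settle which channels allow the replacement in the model of Sreekumar and G\"und\"uz \cite{SG17}. Each of $L$ observers sees $k$ samples and has $n\le\tau k$ uses of its own discrete memoryless channel (DMC). A detector with side information must decide between two joint distributions of the data. We compare the optimal type 2 error exponent (T2-EE) with that of noiseless links of the same capacities. The answer is governed by the \emph{zero-undetected-error capacity} $\Cu$, which is the largest rate of a code whose decoder rarely erases and never outputs a wrong message. Our main result, Theorem \ref{thm:main}, is a dichotomy for one observer. If $\Cu=C$, the noise costs nothing in any test. If $\Cu<C$, it causes a strict loss in \emph{every} problem of testing against dependence (TAD), at every bandwidth ratio at which the noiseless T2-EE is below the centralized one. No joint source-channel code avoids this loss. Theorem \ref{thm:ratio} gives the exact worst-case loss for any $L$.

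HT over noiseless links was studied by Ahlswede and Csisz\'ar \cite{AC}, Han \cite{Han}, and Shimokawa, Han and Amari \cite{SHA}. Rahman and Wagner \cite{RW} solved testing against conditional independence (TACI) with one observer. Recently, Wu and Watanabe \cite{WW}, who also report an independent concurrent proof, showed that Han's exponent is optimal for TAD. For noisy channels, it is shown in \cite{SG17} that the T2-EE of TACI with one observer depends on the channel only through its capacity. Schemes for general hypotheses are given in \cite{SG20,SW}, and schemes for TAD in \cite{SG23}. Their exponents involve more of the channel than its capacity, but they are lower bounds and do not establish a loss. The elementary upper bound $\tau\max_{x,x'}D(W_x\|W_{x'})$ for a channel $W$ does establish a loss for some tests. However, it is infinite as soon as $\Cu>0$, and inactive when the hypotheses are close. The closest result to ours is the dichotomy for a sublinear number of channel uses, see \cite{BSW}. There the noiseless zero-rate exponent is attained whenever some output is reachable from one input and not from another, that is, whenever $\Cu>0$. At a positive bandwidth ratio this condition turns out to be insufficient. The capacity $\Cu$ itself goes back to Forney \cite{Forney} and is studied in \cite{PS,CN,ACZ,BLS}.

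\textbf{Notations:} All alphabets are finite and logarithms are natural. We write $\|\cdot\|$ for the $\ell_1$ norm, $h_b$ for the binary entropy, and $\langle\phi,\nu\rangle=\sum_u\phi(u)\nu(u)$. For a channel $W$, $W_x=W(\cdot|x)$, $pW$ is the output distribution for the input distribution $p$, and $w$ is the smallest positive transition probability. The restriction of a vector $\bX$ to an index set $T$ is $\bX_T$. Conditional divergences are averaged over the conditioning variables. We often use Pinsker's inequality and its reverse, $D(p\|q)\le\|p-q\|^2/q_{\min}$, valid for $p\ll q$ with $q_{\min}$ the smallest positive entry of $q$.

\section{System Model}

Let $\Lcal=\{1,\dots,L\}$. A \emph{test} is a pair of hypotheses $H_0:P_{U_\Lcal V}$ and $H_1:Q_{U_\Lcal V}$ such that
\[
Q_{U_\Lcal V}>0,\qquad P_{U_\Lcal}=Q_{U_\Lcal},\qquad P_V=Q_V .
\]
We follow \cite{SG17}, except that the two observations of the detector are merged into one variable $V$. The samples are independent and identically distributed (i.i.d.). Observer $l$ maps $U_l^k$, possibly at random, to $X_l^n$, where $n\le\tau k$ and $\tau>0$ is the bandwidth ratio. It sends $X_l^n$ over a DMC $W_l$ of capacity $C_l>0$. The channels are independent, and the detector observes $(Y_\Lcal^n,V^k)$. By \cite[Lemma 1]{SG17}, the optimal T2-EE for vanishing type 1 error probability is
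\begin{equation}
\theta(\tau)=\sup\frac1k D\big(P_{Y_\Lcal^nV^k}\|Q_{Y_\Lcal^nV^k}\big),\label{eq:theta}
\end{equation}
where the supremum is over $k$, $n\le\tau k$ and the encoders. By convexity of the divergence, deterministic encoders suffice.

Let $\theta_0(R_\Lcal)$ be the same supremum when $Y_l^n$ is replaced by a noiseless message with at most $e^{kR_l}$ values. This is the optimal T2-EE for noiseless links, by Stein's lemma and data processing as in \cite{AC}. Repeating a code and ignoring a fraction of the samples gives
\begin{equation}
\theta_0(\rho R_\Lcal)\ge\rho\,\theta_0(R_\Lcal),\qquad 0\le\rho\le1.\label{eq:scale}
\end{equation}

The zero-undetected-error capacity $\Cu\le C$ of a DMC $W$ is the supremum of the rates of codes whose decoder outputs either the transmitted message or an erasure, with maximal erasure probability tending to zero. We need two known lower bounds on it. They are \cite[Eqs. (8), (9)]{BLS} applied to $W^m$; see also \cite{Forney,CN,ACZ}.

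\begin{lemma}\label{lem:known}
Let $p$ be a distribution on $\mathcal X^m$.
\begin{enumerate}[(i)]
\item If $Y^m\sim pW^m$, then $-\E\log p\big(\{x^m:W^m(Y^m|x^m)>0\}\big)\le m\Cu$.
\item There is a channel $\tilde W$ from $\mathcal X^m$ to $\mathcal Y^m$ that vanishes wherever $W^m$ does, and satisfies $p\tilde W=pW^m$ and $I(p,\tilde W)\le m\Cu$.
\end{enumerate}
\end{lemma}

The next lemma places $\theta$ between two noiseless exponents.

\begin{lemma}\label{lem:sandwich}
For every test and every $\tau>0$, $\ \theta_0(\tau\Cu_\Lcal)\le\theta(\tau)\le\theta_0(\tau C_\Lcal)$.
\end{lemma}
\begin{IEEEproof}
The proof uses standard arguments and is given in Appendix \ref{app:sandwich}.
\end{IEEEproof}

\section{Testing Against Dependence}

In this section $L=1$. A test is a TAD problem if $P_{UV}=P_UP_V$.

\begin{theorem}\label{thm:main}
For a DMC with $C>0$, the following are equivalent.
\begin{enumerate}[(i)]
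\item $\Cu=C$.
\item $\theta(\tau)=\theta_0(\tau C)$ for every test and every $\tau>0$.
\item $\theta(\tau)=\theta_0(\tau C)<D(P_{UV}\|Q_{UV})$ for at least one TAD problem and one $\tau>0$.
\end{enumerate}
\end{theorem}

The substance is the implication from (iii) to (i). We show first that, for a code approaching $\theta_0(\tau C)$, the posterior of the source is nearly a product distribution. This forces the channel input to be nearly decodable. Finally, we replace the channel on a small random set of positions by the channel of Lemma \ref{lem:known}(ii), and show that the input on those positions remains nearly decodable.

We begin with the noiseless exponent. Fix a TAD problem and write $Qh(u)=\sum_vQ_{V|U}(v|u)h(v)$. For a distribution $\nu$ on $\mathcal U$, let
\[
G(\nu)=\max_h\ \big\{\langle\log h,P_V\rangle-\langle\log Qh,\nu\rangle\big\},
\]
where $h$ ranges over the strictly positive distributions on $\mathcal V$. The objective tends to $-\infty$ at the boundary, uniformly in $\nu$. As a function of $\log h$, it is invariant under adding constants and strictly concave in all other directions. Hence the maximizer $h_\nu$ is unique and continuous in $\nu$. Put
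\[
\pi_\nu(v|u)=Q_{V|U}(v|u)h_\nu(v)/Qh_\nu(u).
\]
The stationarity condition is $\nu\pi_\nu=P_V$. Every channel $\pi$ with $\nu\pi=P_V$ satisfies
\begin{equation}
D(\pi\|Q_{V|U}|\nu)=G(\nu)+D(\pi\|\pi_\nu|\nu).\label{eq:pyth}
\end{equation}
Thus $G(\nu)$ is the minimum of the left side, attained by $\pi_\nu$. In this notation, the result of Han \cite{Han} and of Wu and Watanabe \cite[Theorem 1]{WW} reads
\begin{equation}
\theta_0(R)=\max_{P_{S|U}:\ I(U;S)\le R}\E\,G(P_{U|S}),\label{eq:han}
\end{equation}
where $|\mathcal S|\le|\mathcal U|+1$ suffices.

\begin{remark}\label{rem:sub}
Take $\pi(\cdot|u)=P_V$ for all $u$ in \eqref{eq:pyth}. It follows that $\E G(P_{U|S})\le D(P_{UV}\|Q_{UV})$, with equality only if the rows of $Q_{V|U}$ agree on the support of each $P_{U|S=s}$. Hence, if these rows are distinct, the strict inequality in (iii) holds exactly when $\tau C<H(U)$.
\end{remark}

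\begin{lemma}\label{lem:lagr}
Let $R>0$ and $\theta_0(R)<D(P_{UV}\|Q_{UV})$. There are $s>0$ and $\phi:\mathcal U\to\mathbb R$ such that
\[
\theta_0(R)=\langle\phi,P_U\rangle-s(H(U)-R),\qquad
\delta(\nu)\triangleq\langle\phi,\nu\rangle-sH(\nu)-G(\nu)\ge0\quad\text{for all }\nu.
\]
The set $\M=\{\nu:\delta(\nu)=0\}$ is nonempty and compact, and its elements are strictly positive. For every $u$, the map $\nu\mapsto\pi_\nu(\cdot|u)$ is injective on $\M$.
\end{lemma}
\begin{IEEEproof}
Let $\Phi(\mu,\eta)$ be the supremum of $\E G(\nu)$ over finitely valued random distributions $\nu$ with $\E\nu=\mu$ and $\E H(\nu)\ge\eta$. It is finite and concave on $\{\eta\le H(\mu)\}$. The point $(P_U,H(U)-R)$ lies in the relative interior of this set, and $\Phi$ equals $\theta_0(R)$ there. Let $\langle\phi,\mu\rangle-s\eta$ be an affine majorant of $\Phi$ that touches it at this point. Evaluating at $(\nu,H(\nu))$ gives $\delta\ge0$. Using point masses, $\Phi(P_U,\eta)\ge D(P_{UV}\|Q_{UV})>\theta_0(R)$ for $\eta\le0$. Hence $R<H(U)$ and $s>0$. A maximizer in \eqref{eq:han} has $\E\delta(P_{U|S})=0$, so $\M$ is nonempty. It is compact because $\delta$ is continuous.

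Let $\nu\in\M$. For every $\nu'$,
\[
\langle\phi,\nu'\rangle-sH(\nu')\ge G(\nu')\ge\langle\log h_\nu,P_V\rangle-\langle\log Qh_\nu,\nu'\rangle,
\]
with equality at $\nu'=\nu$. So $\nu$ minimizes $\langle\phi+\log Qh_\nu,\nu'\rangle-sH(\nu')$, which gives $\nu(u)\propto(e^{\phi(u)}Qh_\nu(u))^{-1/s}$. Therefore $\nu$ is strictly positive and is determined by $h_\nu$. In turn, $h_\nu$ is determined by any one row of $\pi_\nu$.
\end{IEEEproof}

From here to the end of Lemma \ref{lem:decode}, assume (iii) and put $R=\tau C$. Deleting repeated rows of $W$ changes none of $\theta$, $C$ and $\Cu$, so let the rows $W_x$ be distinct. Write $\bU=U^k$, $\bV=V^k$, $\bX=X^n$ and $\bY=Y^n$. Fix a sequence of deterministic encoders with $k\to\infty$ and
\begin{equation}
D(P_{\bY\bV}\|Q_{\bY\bV})=k\theta_0(R)-o(k).\label{eq:opt}
\end{equation}
The pair $(\bU,\bY)$ has the same distribution under both hypotheses. The letter $K$ denotes finite constants that depend only on the test, the channel and $\tau$, and may change from line to line. Parameters such as $t$ and $\lambda$ are fixed while $k\to\infty$, and the $o(k)$ terms may depend on them. By Lemma \ref{lem:lagr}, random distributions $\nu_1,\dots,\nu_k$ with mean $P_U$ satisfy
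\begin{equation}
\sum_j\E G(\nu_j)=k\theta_0(R)-s\Big[\sum_j\E H(\nu_j)-k(H(U)-R)\Big]-\sum_j\E\delta(\nu_j).\label{eq:sumG}
\end{equation}

The next lemma lets us test the code against other couplings of the source and the output. The sequential construction in part (b) is that of \cite{WW}.

\begin{lemma}\label{lem:couple}
Let $\tY$ be jointly distributed with $\bU$, with $P_{\tY}=P_{\bY}$, and let $d=D(P_{\bU\tY}\|P_{\bU\bY})$.
\begin{enumerate}[(a)]
\item If $\tV\sim P_V^k$ is independent of $\tY$, then $k\theta_0(R)\le d+D(P_{\tV|\bU\tY}\|Q^k_{V|U})+o(k)$.
\item If $\nu_j=P_{U_j|\tY U^{j-1}}$, then $s\,[kR-I(\bU;\tY)]+\sum_j\E\delta(\nu_j)\le d+o(k)$. The same holds for any other ordering of the samples.
\end{enumerate}
In both parts, the $o(k)$ term is that of \eqref{eq:opt}.
\end{lemma}
\begin{IEEEproof}
The pair $(\tY,\tV)$ has distribution $P_{\bY\bV}$. By data processing, the left side of \eqref{eq:opt} is at most $D(P_{\bU\tY\tV}\|P_{\bU\bY}Q^k_{V|U})$, which proves (a). For (b), draw the $\tilde V_j$ from $\pi_{\nu_j}(\cdot|U_j)$, independently given $(\bU,\tY)$. Given $(\tY,U^{j-1},\tilde V^{j-1})$, the distribution of $\tilde V_j$ is $\nu_j\pi_{\nu_j}=P_V$. So (a) applies, and its conditional divergence is $\sum_j\E G(\nu_j)$. Now use \eqref{eq:sumG} and $\sum_j\E H(\nu_j)=H(\bU|\tY)$.
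\end{IEEEproof}

Since $I(\bU;\bY)=I(\bX;\bY)\le nC\le kR$, part (b) with $\tY=\bY$ gives
\begin{equation}
n=\tau k-o(k),\qquad I(\bX;\bY)=nC-o(k),\qquad H(\bU|\bY)=k(H(U)-R)+o(k).\label{eq:cap}
\end{equation}

For a variable $\Theta$ (depending on $k$), let $m_j(\Theta)=P_{U_j|\Theta}$. Call $\Theta$ a \emph{product description} if
\begin{equation}
H(\bU|\Theta)=H(\bU|\bY)+o(k),\qquad
\sum_jH(U_j|\Theta)=H(\bU|\bY)+o(k),\qquad
\sum_j\E\,\mathrm{dist}(m_j(\Theta),\M)=o(k).\label{eq:proddef}
\end{equation}

\begin{lemma}\label{lem:product}
Along a subsequence, there are sets $A\subseteq\{1,\dots,k\}$ with $|A|=o(k)$ such that $(\bY,\bU_A)$ is a product description.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:product}.
\end{IEEEproof}

We work along this subsequence. Product descriptions have the following property. If $\Theta'$ has the same distribution as a product description $\Theta$, and $\bU-\Theta-\Theta'$ is a Markov chain, then
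\begin{equation}
H(\bU|\Theta')\le H(\bU|\bY)+K\sum_j\E\|m_j(\Theta)-m_j(\Theta')\|^2+o(k).\label{eq:predict}
\end{equation}
Here $m_j(\Theta')$ is the function $m_j$ evaluated at $\Theta'$. To see \eqref{eq:predict}, let $\hat m_j$ be a point of $\M$ nearest to $m_j(\Theta')$. Then
\[
H(\bU|\Theta')\le-\sum_j\E\log\hat m_j(U_j)=\sum_jH(U_j|\Theta)+\sum_j\E D(m_j(\Theta)\|\hat m_j).
\]
The entries of the elements of $\M$ are bounded away from zero, so the reverse Pinsker inequality and \eqref{eq:proddef} give \eqref{eq:predict}.

\begin{lemma}\label{lem:decode}
We have $H(\bX|\bY)=o(k)$, and $(\bX,\bU_A)$ is a product description.
\end{lemma}
\begin{IEEEproof}
Let $Z_i\subseteq\mathcal Y$ be the support of $W_{X_i}$, and let $\bZ=Z^n$.

\emph{Step 1: $H(\bZ|\bY)=o(k)$.} Put $\Theta=(\bY,\bU_A)$. Let $\bU'$ be a conditionally independent copy of $\bU$ given $\Theta$, with codeword $\bX'$ and supports $\bZ'$. Let $T\subseteq\{1,\dots,n\}$ contain each index with probability $t\in(0,1)$, independently of each other and of everything so far. Form $\bY'$ by keeping $Y_i$ for $i\notin T$ and drawing $Y_i'$ afresh from $W_{X_i'}$ for $i\in T$. Put $\Theta'=(\bY',\bU_A)$. Given $(\bU',T)$, the pair $(\bY,\bY')$ is exchangeable, and $\bU'_A=\bU_A$. In particular $\Theta'$ has the distribution of $\Theta$. Also $\bU-\Theta-\Theta'$. By \eqref{eq:proddef},
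\[
\sum_jI(U_j';\bY'|\Theta,T)\le I(\bU';\bY'|\Theta,T)+o(k)\le tn\log|\mathcal Y|+o(k).
\]
By Pinsker's inequality, $\sum_j\E\|P_{U'_j|\Theta\Theta'T}-m_j(\Theta)\|^2\le Ktn+o(k)$. By exchangeability, the same holds with $m_j(\Theta')$. Hence \eqref{eq:predict} and $|A|=o(k)$ give $H(\bU|\bY')\le H(\bU|\bY)+Ktn+o(k)$. As $H(\bY')=H(\bY)$, this means that $H(\bY'|\bU)\le H(\bY|\bU)+Ktn+o(k)$. On the other hand, $H(\bY'|\bU,T)\ge H(\bY_{T^c}|\bU,T)=(1-t)H(\bY|\bU)$. Therefore
\begin{equation}
I(T;\bU,\bY')=I(T;\bY'|\bU)\le Ktn+o(k).\label{eq:IT}
\end{equation}
Let $F_i$ be the event $Y_i'\notin Z_i$. It implies $i\in T$, and the events $\{i\in T\}$ are independent. So the left side of \eqref{eq:IT} is at least $\sum_i\Pr(F_i)\log(1/t)$. Since $(Z_i,Z_i')$ is exchangeable,
\[
\Pr(F_i)\ge tw\Pr(Z_i'\not\subseteq Z_i)\ge\tfrac12tw\Pr(Z_i'\ne Z_i).
\]
Thus $\sum_i\Pr(Z_i\ne Z_i')\le Kn/\log(1/t)+o(k)$. This sum does not depend on $t$, so it is $o(k)$. By Fano's inequality, $H(\bZ|\Theta)\le\sum_iH(Z_i|Z_i')=o(k)$. Hence $H(\bZ|\bY)=o(k)$.

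\emph{Step 2: $H(\bX|\bY,\bZ)=o(k)$.} We apply to the channel a backward construction of the kind used for the source in \cite[Theorem 5]{WW}. Let $\xi_i$ be the distribution of $X_i$ given $(\bZ,X^{i-1},Y_{i+1}^n)$. Fix $\lambda\in(0,1)$. For $i=n,\dots,1$, draw $\tilde Y_i$ from
\[
(1-\lambda)W_{X_i}+\lambda\,\xi_iW,
\]
with $\xi_i$ evaluated at $(\bZ,X^{i-1},\tilde Y_{i+1}^n)$. We claim that $(\bZ,X^i,\tilde Y_{i+1}^n)$ has the distribution of $(\bZ,X^i,Y_{i+1}^n)$. This is clear for $i=n$. If it holds for $i$, then given $(\bZ,X^{i-1},\tilde Y_{i+1}^n)$ we have $X_i\sim\xi_i$ and so $\tilde Y_i\sim\xi_iW$, exactly as for the true output. So it holds for $i-1$. In particular, $P_{\tY}=P_{\bY}$.

All inputs in the support of $\xi_i$ have the output support $Z_i$. Hence the chain rule and the reverse Pinsker inequality give $d=D(P_{\bU\tY}\|P_{\bU\bY})\le K\lambda^2n$. Furthermore,
\[
I(\bU;\bY)-I(\bU;\tY)=\E\log W^n(\bY|\bX)-\E\log W^n(\tY|\bX)-d=\lambda\Xi-d,
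\]
where $\Xi=\sum_i\E\sum_{x,x'}\xi_i(x)\xi_i(x')D(W_x\|W_{x'})$. Lemma \ref{lem:couple}(b) and $kR\ge I(\bU;\bY)$ yield $s(\lambda\Xi-d)\le d+o(k)$, so $\Xi\le K\lambda n+o(k)$. By the claim, $\Xi$ does not depend on $\lambda$, so $\Xi=o(k)$. The rows of $W$ are distinct, and therefore $\sum_i\E[1-\sum_x\xi_i(x)^2]=o(k)$. It follows that $H(\bX|\bY,\bZ)\le\sum_i\E H(\xi_i)=o(k)$.

\emph{Step 3.} The two steps give $H(\bX|\bY)=o(k)$. Since $H(\bU|\bY)=H(\bU|\bX)+H(\bX|\bY)$,
\[
H(\bU|\bY)-o(k)\le H(\bU|\bX,\bU_A)\le\sum_jH(U_j|\bX,\bU_A)\le\sum_jH(U_j|\bY,\bU_A)\le H(\bU|\bY)+o(k).
\]
This proves the first two conditions in \eqref{eq:proddef}. It also shows that $\sum_j\E D(P_{U_j|\bX\bU_A}\|P_{U_j|\bY\bU_A})=o(k)$, which gives the third.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:sandwich} shows that (i) implies (ii), and Remark \ref{rem:sub} shows that (ii) implies (iii). Assume (iii), and let $\Theta=(\bX,\bU_A)$, which is a function of $\bU$. Fix $t\in(0,1/e)$ and put $\lambda=(\log(1/t))^{-1/2}$.

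\emph{Step 1: Changing the channel on a random set.} Let $T$ contain each of the $n$ positions independently with probability $t$, independently of $(\bU,\bY)$. For each value of $(T,\bY_{T^c})$, apply Lemma \ref{lem:known}(ii) to the conditional distribution of $\bX_T$. Let $\tY_T$ be the output of the resulting channel with input $\bX_T$, and let $\tY_{T^c}=\bY_{T^c}$. Then $(T,\tY)$ has the distribution of $(T,\bY)$, and
\begin{equation}
I(\bX_T;\tY_T|T,\bY_{T^c})\le tn\Cu,\qquad D(P_{\bU\tY|T}\|P_{\bU\bY})\le tn\log(1/w).\label{eq:dust}
\end{equation}
By \eqref{eq:cap},
\[
H(\bX_T|T,\bY_{T^c})\ge I(\bX_T;\bY_T|T,\bY_{T^c})=I(\bX;\bY)-I(\bX;\bY_{T^c}|T)\ge tnC-o(k).
\]
Subtracting the first inequality in \eqref{eq:dust}, we obtain
\begin{equation}
H(\bX_T|T,\tY)\ge tn(C-\Cu)-o(k).\label{eq:lower}
\end{equation}
The remaining steps bound this entropy from above.

\emph{Step 2: A weak observation of $\Theta$.} Let $\nu_j=P_{U_j|\Theta U^{j-1}}$. For $j=1,\dots,k$, define $\bar\nu_j=P_{U_j|T\tY\tilde V^{j-1}}$ and draw $\tilde V_j$ from
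\[
(1-\lambda)\pi_{\nu_j}(\cdot|U_j)+\lambda\,\pi_{\bar\nu_j}(\cdot|U_j).
\]
The variables $(T,\tY,\tilde V^{j-1})$ depend on $\bU$ only through $(\Theta,U^{j-1})$. Given all of these, $U_j\sim\nu_j$, and so $\tilde V_j$ has the distribution
\begin{equation}
P_V+\lambda(\nu_j-\bar\nu_j)\pi_{\bar\nu_j}.\label{eq:weak}
\end{equation}
Also $\bar\nu_j=\E[\nu_j|T,\tY,\tilde V^{j-1}]$. Averaging \eqref{eq:weak} shows that $\tV\sim P_V^k$ is independent of $(T,\tY)$. Put
\[
M=\sum_j\E D(\nu_j\|\bar\nu_j)=\sum_j\E H(\bar\nu_j)-H(\bU|\Theta).
\]
By Lemma \ref{lem:decode} and \eqref{eq:cap}, $H(\bU|\Theta)=k(H(U)-R)+o(k)$. The chain rule, convexity and \eqref{eq:sumG} now give
\[
D(P_{\tV|\bU\tY T}\|Q^k_{V|U})\le(1-\lambda)\sum_j\E G(\nu_j)+\lambda\sum_j\E G(\bar\nu_j)\le k\theta_0(R)-\lambda sM+o(k).
\]
Apply Lemma \ref{lem:couple}(a) for each value of $T$, average, and use \eqref{eq:dust}. This yields
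\begin{equation}
M\le Ktn/\lambda+o(k).\label{eq:M}
\end{equation}
The gain just used is linear in $\lambda$, whereas the information revealed about $\Theta$ is quadratic in $\lambda$. Indeed, by \eqref{eq:weak} and the two Pinsker inequalities,
\begin{equation}
I(\Theta;\tV|T,\tY)\le\sum_jI(\Theta,U^{j-1};\tilde V_j|T,\tY,\tilde V^{j-1})\le K\lambda^2M\le K\lambda tn+o(k).\label{eq:leak}
\end{equation}

\emph{Step 3: Two candidates nearly determine each other.} Let $\Omega=(T,\tY,\tV)$. Let $\Theta'$ be a conditionally independent copy of $\Theta$ given $\Omega$, with codeword $\bX'$. Since $\Theta$ is a product description, $\sum_j\E D(\nu_j\|m_j(\Theta))=o(k)$. Hence $\sum_j\E\|m_j(\Theta)-\bar\nu_j\|^2\le KM+o(k)$. The same holds for $\Theta'$, because $\bar\nu_j$ is a function of $\Omega$. Thus
\[
\sum_j\E\|m_j(\Theta)-m_j(\Theta')\|^2\le KM+o(k).
\]
Draw a fresh $\hat\bU$ from $P_{\bU|\Theta}$, so that $\hat\bU-\Theta-\Theta'$. As $\Theta$ is a function of $\hat\bU$, we have $H(\hat\bU|\Theta')=H(\Theta|\Theta')+H(\bU|\Theta)$. Applying \eqref{eq:predict} to $\hat\bU$ gives $H(\Theta|\Theta')\le KM+o(k)$. By symmetry and $|A|=o(k)$,
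\begin{equation}
H(\bX'|\bX)=H(\bX|\bX')\le KM+o(k).\label{eq:close}
\end{equation}

\emph{Step 4: The candidates rarely differ inside $T$.} Let $O_i=Y_i$ for $i\notin T$, and let $O_i$ be an erasure symbol $\mathsf e$ for $i\in T$. Then $O^n$ is a function of $\Omega$. It is also the output, for the input $\bX$, of the DMC $\bar W$ formed by $W$ followed by an erasure with probability $t$. Let $\rho_i=P_{O_i|\bX\bX'}$ and $\Delta_i=D(\rho_i\|\bar W_{X_i})+D(\rho_i\|\bar W_{X_i'})$. The $O_i$ are independent given $\bX$, and the distribution of $(\bX,\bX',O^n)$ is symmetric in $\bX$ and $\bX'$. Therefore, by \eqref{eq:close},
\[
\sum_i\E\Delta_i\le2I(O^n;\bX'|\bX)\le KM+o(k).
\]
By data processing, $\rho_i(\mathsf e)\log(1/t)\le\Delta_i+\log2$. If $X_i\ne X_i'$, then $\Delta_i\ge1/K$ by Pinsker's inequality, since the rows of $W$ are distinct and $t<1/2$. On this event, then, $\rho_i(\mathsf e)\log(1/t)\le K\Delta_i$. With \eqref{eq:M} and the choice of $\lambda$,
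\[
\varepsilon\triangleq\frac1{tn}\sum_i\Pr(i\in T,\ X_i\ne X_i')\le\frac{K}{\lambda\log(1/t)}+o(1)=K\lambda+o(1).
\]
Since $\bX-\Omega-\bX'$, Fano's inequality and concavity give $H(\bX_T|\Omega)\le tn[h_b(\varepsilon)+\varepsilon\log|\mathcal X|]$. Adding \eqref{eq:leak} and comparing with \eqref{eq:lower}, we find
\[
C-\Cu\le h_b(\varepsilon)+\varepsilon\log|\mathcal X|+K\lambda+o(1).
\]
Let $k\to\infty$ and then $t\to0$, so that $\lambda\to0$. This proves $\Cu=C$.
\end{IEEEproof}

The condition $\Cu=C$ is explicit for several familiar classes of channels.

\begin{corollary}\label{cor:classes}
Consider a TAD problem with one observer, a channel with $C>0$, and $\tau>0$ with $\theta_0(\tau C)<D(P_{UV}\|Q_{UV})$.
\begin{enumerate}[(a)]
\item If $W(y|x)=a(x)b(y)$ whenever $W(y|x)>0$, for some positive functions $a$ and $b$, then $\theta(\tau)$ is given by \eqref{eq:han} with $R=\tau C$. This covers erasure channels and the Z-channel.
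\item If all transition probabilities are positive, then $\theta(\tau)<\theta_0(\tau C)$.
\item If $\mathcal X=\{0,1\}$, then $\theta(\tau)=\theta_0(\tau C)$ if and only if $W(y|1)/W(y|0)$ is constant over the outputs reachable from both inputs.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
In case (a), $\Cu=C$ by \cite{CN}. In case (b), $\Cu=0$. In case (c), $\Cu$ is the capacity of the channel obtained by merging the outputs reachable from both inputs \cite{PS}, \cite[Section II]{BLS}. If the ratio is constant, merging preserves the mutual information. Otherwise it strictly reduces it for every input distribution of full support, and so reduces the capacity.
\end{IEEEproof}

\begin{remark}
With noiseless feedback, the zero-undetected-error capacity equals $C$ whenever $\Cu>0$ \cite[Eq. (13)]{BLS}. The scheme of Appendix \ref{app:sandwich} then attains $\theta_0(\tau C)$. Hence, if $0<\Cu<C$, feedback strictly increases the T2-EE of every TAD problem as in Corollary \ref{cor:classes}. For TACI it gives no increase \cite[Proposition 1]{SW}.
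\end{remark}

\section{The Worst-Case Loss}

We return to $L$ observers and determine how large the loss can be.

\begin{theorem}\label{thm:ratio}
For orthogonal DMCs of positive capacities and every $\tau>0$,
\[
\inf\frac{\theta(\tau)}{\theta_0(\tau C_\Lcal)}=\min_{l\in\Lcal}\frac{\Cu_l}{C_l},
\]
where the infimum is over all tests, on all finite alphabets, with $\theta_0(\tau C_\Lcal)>0$. In particular, $\theta(\tau)=\theta_0(\tau C_\Lcal)$ for every test if and only if $\Cu_l=C_l$ for every $l$.
\end{theorem}
\begin{IEEEproof}
The inequality $\ge$ follows from Lemma \ref{lem:sandwich} and \eqref{eq:scale}. For the other direction, keep an observer that attains the minimum, make the other observations constant, and drop the index. Let $U$ and $V$ be uniform on $q$ symbols, with $\log q\ge\tau C$. Under $H_0$, let $U=V$. Under $H_1$, let $U=V$ with probability $\epsilon\in(0,1/q]$, and otherwise let $U$ be uniform on the other $q-1$ symbols. Then $\theta_0(\log q)=\log(1/\epsilon)$, and \eqref{eq:scale} gives
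\begin{equation}
\theta_0(\tau C)\ge\frac{\tau C}{\log q}\log\frac1\epsilon.\label{eq:pipe}
\end{equation}

Fix a deterministic encoder $f$. Let $B=\{u^k:W^n(Y^n|f(u^k))>0\}$. Let $N$ be the smallest number of positions in which a word of $B$ agrees with $U^k$, and let $\alpha=\E N/k$. Under $H_0$ we have $V^k=U^k$. The contribution of a minimizing word shows that $Q_{Y^n|V^k}(Y^n|V^k)\ge\epsilon^Nq^{-k}w^n$. Consequently,
\begin{equation}
\frac1kD(P_{Y^nV^k}\|Q_{Y^nV^k})\le\alpha\log\frac1\epsilon+\log q+\tau\log\frac1w.\label{eq:chan}
\end{equation}
Every word of $B$ agrees with $U^k$ in at least $N$ positions, so $|B|\le\binom kNq^{k-N}$. By concavity of $h_b$, and Lemma \ref{lem:known}(i) applied to the distribution of $f(U^k)$,
\[
\alpha\log q-h_b(\alpha)\le\frac1k\,\E\log\frac{q^k}{|B|}\le\tau\Cu.
\]
Thus $\alpha\le\alpha_q\triangleq(\tau\Cu+\log2)/\log q$. If $q$ is so large that $\alpha_q\le1/2$, then $\alpha\log q\le\tau\Cu+h_b(\alpha_q)$. This holds for every $k$, $n$ and $f$. By \eqref{eq:pipe} and \eqref{eq:chan},
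\[
\limsup_{\epsilon\to0}\frac{\theta(\tau)}{\theta_0(\tau C)}\le\frac{\Cu}{C}+\frac{h_b(\alpha_q)}{\tau C}.
\]
Letting $q\to\infty$ proves the formula. The last assertion follows from it and Lemma \ref{lem:sandwich}.
\end{IEEEproof}

\section{Conclusions}

For hypotheses with equal marginals and a strictly positive alternative, a DMC can be replaced by a noiseless link of the same capacity in every distributed test exactly when $\Cu=C$. The equivalence found for TACI in \cite{SG17} thus fails on every other channel once the null hypothesis, rather than the alternative, is the independent one, at all bandwidth ratios where the noiseless T2-EE is below the centralized one. For example, it fails for independent fair bits tested against arbitrarily weakly correlated ones, over a binary symmetric channel with any crossover probability in $(0,1/2)$, whenever $\tau C<\log2$. The proof of Theorem \ref{thm:main} uses compactness and does not give the size of the loss for a given test. Finding the exact T2-EE of TAD when $\Cu<C$ remains open.

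\appendices

\section{Proof of Lemma \ref{lem:sandwich}}\label{app:sandwich}

By Stein's lemma, repeating a code turns its normalized divergence into a T2-EE with vanishing type 1 error probability. Conversely, error probabilities $\alpha$ and $\beta$ of types 1 and 2 imply a divergence of at least $(1-\alpha)\log(1/\beta)-\log2$. So it suffices to convert one sequence of schemes into another.

\textbf{Lower bound:} Take schemes for noiseless links of rates $(1-\epsilon)\tau\Cu_l$. Send each message with a zero-undetected-error code of length $\lfloor\tau k\rfloor$. The detector declares $H_1$ if any decoder erases, and otherwise applies the original rule. The type 2 error probability does not increase, and the type 1 error probability still vanishes. Use \eqref{eq:scale} and let $\epsilon\to0$.

\textbf{Upper bound:} We simulate each channel by rejection sampling, in the spirit of the reverse Shannon theorem \cite{BSST}. Take schemes for the noisy channels with $n=\lfloor\tau k\rfloor$. For each channel, let $q^*$ be the capacity-achieving output distribution, so that $D(W_x\|q^*)\le C$ for all $x$. Put $\gamma=e^{n(1+\epsilon)C}$ and
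\[
r(x^n,y^n)=\frac{W^n(y^n|x^n)}{\gamma\,q^{*n}(y^n)}.
\]
By Chebyshev's inequality, the probability $p(x^n)$ of $\{r\le1\}$ under $W^n(\cdot|x^n)$ tends to one uniformly in $x^n$.

The observer and the detector share a list of $\lceil n\gamma\rceil$ independent words drawn from $q^{*n}$, with independent lists for different observers. The observer computes its input $x^n$ and scans its list. It accepts a word with probability $r$ if $r\le1$, and rejects it otherwise. It sends the index of the first accepted word, or a failure symbol on which the detector declares $H_1$. Failure has probability at most $e^{-np(x^n)}$. Given success, the selected word has the distribution $W^n(\cdot|x^n)$ conditioned on $\{r\le1\}$. This distribution is within $o(1)$ of $W^n(\cdot|x^n)$ in total variation, and is at most $2W^n(\cdot|x^n)$ for large $n$.

Apply the original rule to the selected words. On average over the lists, the type 1 error probability vanishes and the type 2 error probability grows by a factor of at most $2^L$. By Markov's inequality, some fixed lists give both probabilities at most three times their averages. The rates are at most $(1+2\epsilon)\tau C_l$ for large $k$. By \eqref{eq:scale}, $\theta(\tau)\le(1+2\epsilon)\theta_0(\tau C_\Lcal)$, and we let $\epsilon\to0$.

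\section{Proof of Lemma \ref{lem:product}}\label{app:product}

Revealing a few random coordinates is a standard way to remove pairwise correlations; see, e.g., \cite{Mont}. The lemma asserts that it removes almost all of the total correlation, and this relies on the optimality of the code. The idea is that the coupling in Lemma \ref{lem:couple}(b) can be improved by hiding the order in which it visits the samples, unless the order is immaterial.

Let $B$ contain each index in $\{1,\dots,k\}$ independently with probability $a$, independently of $(\bU,\bY)$, and put
\[
e_k(a)=\frac1k\sum_jH(U_j|\bY,\bU_{B\setminus\{j\}},B).
\]
These functions are nonincreasing and uniformly bounded. By Helly's theorem, they converge pointwise along a subsequence to a function $e$. We show that $e$ is constant on $(0,1)$.

Let $\omega=(\omega_1,\dots,\omega_k)$ be i.i.d.\ uniform on $[0,1]$ and independent of $(\bU,\bY)$. For each $\omega$, let $\nu_j$ be the distribution of $U_j$ given $\bY$ and the $U_l$ with $\omega_l<\omega_j$. The chain rule gives $\int_0^1e_k(a)\,da=H(\bU|\bY)/k$. Draw the $\tilde V_j$ from $\pi_{\nu_j}(\cdot|U_j)$, independently given $(\bU,\bY,\omega)$. As in Lemma \ref{lem:couple}(b), $\tV\sim P_V^k$ is independent of $(\bY,\omega)$. Moreover,
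\[
D(P_{\tV|\bU\bY}\|Q^k_{V|U})=\sum_j\E G(\nu_j)-I(\omega;\tV|\bU,\bY).
\]
Lemma \ref{lem:couple}(a) with $\tY=\bY$, together with \eqref{eq:sumG} and \eqref{eq:cap}, yields
\begin{equation}
I(\omega;\tV|\bU,\bY)+\sum_j\E\delta(\nu_j)=o(k).\label{eq:order}
\end{equation}

Fix continuity points $0<a<b<1$ of $e$, and let $0<\gamma<\min\{b-a,1-b\}$. Let $J$ be the set of $j$ with $\omega_j\in[a,a+\gamma)\cup[b,b+\gamma)$. For $j\in J$, let $c_j\in\{a,b\}$ be the left end of the interval containing $\omega_j$. Put $\mathcal F=(\bU,\bY,J,\omega_{J^c})$. Given $\mathcal F$, the $c_j$ are independent and uniform. For $j\in J$ and $c\in\{a,b\}$, let $\nu_j^c$ be the distribution of $U_j$ given $\bY$ and the $U_l$ with $l\notin J$ and $\omega_l<c$. Both $\nu_j^a$ and $\nu_j^b$ are functions of $\mathcal F$.

Write $\E'$ for $\frac1k\sum_j\E[\,\cdot\,|j\in J]$. Call a quantity \emph{negligible} if it tends to zero when $k\to\infty$ and then $\gamma\to0$. Each $l\ne j$ is used in $\nu_j^a$ with probability $a$ and in $\nu_j^b$ with probability $b-\gamma$. Hence
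\begin{equation}
\E'H(\nu_j^a)=e_k(a),\qquad\E'H(\nu_j^b)=e_k(b-\gamma).\label{eq:ee}
\end{equation}
Since $\nu_j$ conditions on all the samples used by $\nu_j^{c_j}$,
\[
\E'D(\nu_j\|\nu_j^{c_j})\le\tfrac12\big[e_k(a)-e_k(a+\gamma)+e_k(b-\gamma)-e_k(b+\gamma)\big].
\]
So $\E'\|\nu_j-\nu_j^{c_j}\|$ is negligible. By \eqref{eq:order}, $\E'\delta(\nu_j)$ is negligible. By uniform continuity of $\delta$, so is $\E'[\delta(\nu_j^a)+\delta(\nu_j^b)]=2\E'\delta(\nu_j^{c_j})$.

Next, the conditional independence of the $c_j$ gives
\[
I(\omega;\tV|\bU,\bY)\ge I\big((c_j)_{j\in J};\tV|\mathcal F\big)\ge2\gamma\sum_jI(c_j;\tilde V_j|\mathcal F,\,j\in J).
\]
By \eqref{eq:order} and Pinsker's inequality, the distributions of $\tilde V_j$ given $(\mathcal F,c_j=a)$ and given $(\mathcal F,c_j=b)$ are at negligible $\E'$-average distance. These distributions are conditional averages of $\pi_{\nu_j}(\cdot|U_j)$. As $\nu\mapsto\pi_\nu$ is uniformly continuous, $\E'\|\pi_{\nu_j^a}(\cdot|U_j)-\pi_{\nu_j^b}(\cdot|U_j)\|$ is negligible as well.

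By Lemma \ref{lem:lagr}, the continuous nonnegative function
\[
\delta(\nu)+\delta(\nu')+\min_u\|\pi_\nu(\cdot|u)-\pi_{\nu'}(\cdot|u)\|
\]
vanishes only if $\nu=\nu'$. Its $\E'$-average at $(\nu_j^a,\nu_j^b)$ is negligible, so by compactness $\E'\|\nu_j^a-\nu_j^b\|$ is negligible. By \eqref{eq:ee} and uniform continuity of the entropy, $e(a)=e(b)$. The continuity points of the monotone function $e$ are dense, so $e$ is constant on $(0,1)$.

By bounded convergence, $e_k(a)-H(\bU|\bY)/k\to0$ for every $a\in(0,1)$. The same then holds for some sequence $a_k\to0$. For a random set $B$ of density $a_k$, the quantity
\[
|B|+\Big[\sum_jH(U_j|\bY,\bU_B)-H(\bU|\bY,\bU_B)\Big],
\]
evaluated at the realized set, has mean $o(k)$. Both of its terms are nonnegative. Let $A$ be a realization for which it is $o(k)$. Then $|A|=o(k)$, and the first two conditions in \eqref{eq:proddef} hold for $(\bY,\bU_A)$.

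For the third condition, apply Lemma \ref{lem:couple}(b) with $\tY=\bY$ and a fixed ordering in which $A$ comes first. The resulting $\nu_j$ satisfy $\sum_j\E\delta(\nu_j)=o(k)$, and hence $\sum_j\E\,\mathrm{dist}(\nu_j,\M)=o(k)$ by compactness. Finally, $\sum_{j\notin A}\E D(\nu_j\|P_{U_j|\bY\bU_A})$ equals the term in brackets at $B=A$, which is $o(k)$. Pinsker's inequality completes the proof.

\end{document}
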